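# A Short Proof of the Dimension Bounds for Hyperstar Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**—Hooker and Easton bounded from below the dimensions of the faces that hyperstar inequalities define on a binary integer programming polytope. Their theorems assume that each edge of the hyperstar has at least two blades and that each blade lies in a minimal edge of the hyperstar. This paper proves both their basic bound and their strengthened bound from one vector identity, which replaces the auxiliary graph, point selection algorithm and matrix analysis of the original proof. The hyperstar need not be induced, and a wider range of hub coefficients is allowed.

**Keywords**—Conflict hypergraphs, Hyperstars, Face dimension, Polyhedral theory, Integer programming

## 1. INTRODUCTION

A general binary integer program optimizes a linear function over a set $P=\{x\in\{0,1\}^n: Ax\le b\}$, where $A$ and $b$ have real entries of any sign. Write $P^{BIP}=conv(P)$.

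A linear inequality that holds throughout $P$ is called *valid*, and a point of $P$ at which it holds with equality is called *tight*. The convex hull of the tight points is the face of $P^{BIP}$ that the inequality defines. This face has dimension at least $q-1$ whenever there are $q$ affinely independent tight points. Nemhauser and Wolsey (1988) cover these notions in detail.

Many valid inequalities come from sets of assignments that cannot occur together. Examples include cover inequalities (Balas (1975), Hammer et al. (1975), Wolsey (1975)), $(1,k)$-configurations and their generalization (Padberg (1980), Del Pia et al. (2021)), and inequalities from conflict graphs and hypergraphs (Atamtürk et al. (2000), Easton et al. (2003)). Hooker and Easton (2007) extended $(1,k)$-configurations to hyperstars. Their main result, Theorem 3.2 of their paper, concerns an induced hyperstar with $m$ vertices, $l\ge1$ hub vertices and edges of size $k>l+1$. If every blade lies in a minimal edge of the hyperstar, then the associated inequality defines a face of dimension at least $m-l-1$. Their Theorem 3.4 adjusts the hub coefficients and adds one dimension for each hub vertex that meets a threshold.

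Their proof is the only earlier one known to the present author. It builds a graph on the blades and grows each connected component one minimal edge at a time, selecting tight points by two different rules. It then verifies independence by row operations, a block decomposition and a result on cyclic matrices from Hooker (2004). These steps are needed to list independent points when minimal edges overlap. The proof below instead considers the span of all the tight points, in suitable coordinates. Each minimal edge puts the unit vectors of its own blades into this span, so overlaps play no role.

The ingredients have earlier sources. The tight points and the three cases of the validity argument are those of Hooker and Easton. The calculation for a single edge is the classical one for a minimal cover. Gaining one dimension per hub vertex is the counting step of sequential lifting (Padberg (1973)), and working with a span is the dual form of the usual indirect method for facets (Nemhauser and Wolsey (1988)). The contribution here is the observation that these ingredients suffice. No result from these sources is assumed.

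Section 2 fixes the terminology for conflict hypergraphs. Section 3 proves the dimension bounds and resolves an ambiguity in the definition of a parameter in the strengthened bound. Section 4 derives Hooker and Easton's facet result for multiple knapsack and set covering polytopes, and Section 5 concludes.

## 2. CONFLICT HYPERGRAPHS

Each variable $x_j$ has two vertices, $j$ and $\bar j$. At a binary point $x$, vertex $j$ is *active* if $x_j=1$, and vertex $\bar j$ is *active* if $x_j=0$. The edges of the *conflict hypergraph* $H_k$ are the sets of $k$ vertices that contain no pair $\{j,\bar j\}$ and are never all active at a point of $P$.

An edge $d$ of $H_k$ is *minimal* if no set $d\setminus\{v\}$ with $v\in d$ is an edge of $H_{k-1}$. Equivalently, for each $v\in d$ there is a point of $P$ at which $v$ is the only inactive vertex of $d$.

**Example 2.1.** Let $P$ consist of the points $x\in\{0,1\}^7$ that satisfy

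$$
\begin{aligned}
2x_1+2x_2+x_3+x_4+x_5+x_6+x_7&\le5,\\
x_3+x_4+x_5+x_6+x_7&\le4.
\end{aligned}
$$

A four-element subset of $\{1,\dots,7\}$ is an edge of $H_4$ exactly when it contains both 1 and 2. These edges are minimal, because every binary point with three ones is feasible.

## 3. HYPERSTARS

Let $m\ge k>l\ge1$. A set $S$ of $m$ vertices forms a *hyperstar* $S_{m,l,k}$ with *hub* $L\subset S$, $|L|=l$, if every $k$-element subset of $S$ containing $L$ is an edge of $H_k$. These subsets are the edges of the hyperstar, and the vertices of $B=S\setminus L$ are its *blades*. Thus at most $k-l-1$ blades are active at any point of $P$ where the whole hub is active. The hyperstar is *induced* if $S$ contains no other edge of $H_k$, but this property will not be needed.

From now on, assume Hooker and Easton's hypothesis:

> **(H)** $k>l+1\ge2$, and every blade lies in an edge of the hyperstar that is minimal.

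For $i\in L$, let $k_i-l$ be the largest number of active blades at a point of $P$ where $i$ is the only inactive hub vertex. Any minimal edge of the hyperstar supplies such a point with at least $k-l$ active blades. Hence $k_i$ is well defined and $k\le k_i\le m$.

Define $z(x)\in\mathbb R^S$ to be the incidence vector of the *active blades* and the *inactive hub vertices* at $x$. Each coordinate of $z$ has the form $x_j$ or $1-x_j$, so $z$ is an affine function of $x$. The *hyperstar inequality* with hub weights $w_i$ is

$$
\sum_{v\in B}z_v(x)-\sum_{i\in L}w_i z_i(x)\le k-l-1. \tag{1}
$$

Call the weights *admissible* if $w_i\ge k_i-k+1$ for all $i\in L$, and $w_i+w_j\ge m-k+1$ for all distinct $i,j\in L$. In particular, admissible weights are positive.

**Lemma 3.1.** If a hyperstar satisfies (H) and the weights are admissible, then (1) is valid for $P^{BIP}$.

**Proof.** Let $x\in P$. If no hub vertex is inactive, the left side of (1) is at most $k-l-1$. If $i$ is the only inactive hub vertex, it is at most $k_i-l-w_i\le k-l-1$. If at least two hub vertices are inactive, it is at most $(m-l)-(m-k+1)=k-l-1$. ∎

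**Theorem 3.2.** Let $S_{m,l,k}$ be a hyperstar satisfying (H), let the weights be admissible, and put $T=\{i\in L: w_i=k_i-k+1\}$. Then (1) defines a face of $P^{BIP}$ of dimension at least $m-l-1+|T|$.

**Proof.** Let $W$ be the linear span of the vectors $z(x)$ over all tight points $x$. Write $e_v$ for the unit vectors of $\mathbb R^S$, and $e_D=\sum_{v\in D}e_v$.

Take a minimal edge $L\cup D$ with $D\subseteq B$. For each $v\in D$, some point of $P$ has all of $L\cup(D\setminus\{v\})$ active. No other blade is active there, since $k-l-1$ blades already are. This point is therefore tight, and its image $e_D-e_v$ lies in $W$. Now

$$
\sum_{v\in D}(e_D-e_v)=(k-l-1)\,e_D. \tag{2}
$$

As $k-l-1\neq0$, it follows that $e_D\in W$, and hence $e_v\in W$ for each $v\in D$. By (H), $W$ contains the unit vector of every blade.

For $i\in T$, a point attaining the maximum that defines $k_i$ is tight, because $k_i-l-w_i=k-l-1$. Its image is $e_i$ plus a sum of blade unit vectors, so $e_i\in W$ as well.

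Thus $\dim W\ge m-l+|T|$, so there are $m-l+|T|$ tight points with linearly independent images. These points are affinely independent, since the affine map $z$ preserves any affine dependence. ∎

Hooker and Easton's two theorems correspond to two choices of weights. Let $S_L$ and $\bar S_L$ be the unbarred and barred hub vertices, and define $S_B$ and $\bar S_B$ likewise for the blades. Writing $x_i$ for the variable of vertex $i$, whether barred or not, (1) expands to

$$
\sum_{i\in S_L}w_ix_i-\sum_{i\in\bar S_L}w_ix_i+\sum_{i\in S_B}x_i-\sum_{i\in\bar S_B}x_i
\le\sum_{i\in S_L}w_i+k-l-1-|\bar S_B|. \tag{3}
$$

**Corollary 3.3** (Hooker and Easton (2007), Theorems 3.2 and 3.4)**.** Let $S_{m,l,k}$ be a hyperstar satisfying (H).

(a) With $w_i=m-k+1$ for all $i\in L$, inequality (3) is valid and defines a face of dimension at least $m-l-1$.

(b) With $w_i=p_i-k+1$, where $p_i=\max\left(k_i,\left\lceil\frac{m-l}{2}\right\rceil+k-1\right)$, inequality (3) is valid and defines a face of dimension at least

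$$
m-l-1+\left|\left\{i\in L: k_i\ge\left\lceil\tfrac{m-l}{2}\right\rceil+k-1\right\}\right|.
$$

**Proof.** The weights in (a) are admissible because $k\le k_i\le m$. In (b), $w_i=\max(k_i-k+1,\lceil (m-l)/2\rceil)$, so $w_i+w_j\ge m-l\ge m-k+1$. These weights are also admissible, and $T$ is the set in the displayed bound. Lemma 3.1 and Theorem 3.2 now give both parts. ∎

In Example 2.1, the set $\{1,\dots,7\}$ forms an induced $S_{7,2,4}$ with hub $\{1,2\}$ and $k_1=k_2=5$. Part (b) gives

$$
3x_1+3x_2+x_3+x_4+x_5+x_6+x_7\le7. \tag{4}
$$

There are five tight points, each with $x_1=x_2=1$ and one active blade. The face has dimension 4, so the bound is attained. The smaller weights $w_1=w_2=2$ are also admissible, and for them Theorem 3.2 gives dimension at least 6.

**Remark on $k_i$.** The definition used above is the interpretation that Hooker and Easton state and use in their proofs. They also describe $k_i$ as the least $q\in\{k,\dots,m-1\}$ for which $S\setminus\{i\}$ forms a hyperstar in $H_q$ with hub $L\setminus\{i\}$, or as $m$ if there is no such $q$. With an empty hub allowed when $l=1$, the two descriptions agree. Indeed, this hyperstar is present exactly when no point of $P$ has $L\setminus\{i\}$ and at least $q-l+1$ blades active. Vertex $i$ would be inactive at any such point, so the condition is equivalent to $q\ge k_i$.

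Their wording could also be read as requiring that $S\setminus\{i\}$ contain no further edge of $H_q$. Under that reading their Theorem 3.4 would be false. In Example 2.1, the edge $\{3,\dots,7\}$ of $H_5$ would rule out $q=5$ and give $k_1=k_2=6$. The theorem would then assert dimension at least 6 for (4), whose face has dimension 4. The statement of part (a) does not involve $k_i$ and is unaffected.

## 4. MAXIMAL HYPERSTARS

Hooker and Easton close their theoretical section with a facet result, their Theorem 3.6, which they state without a separate proof. It follows from the same span. Call a hyperstar *blade-maximal* if no vertex outside $S$ can be added as a blade to give a hyperstar in $H_k$ with the same hub. This is one of the conditions in their definition of a maximal hyperstar.

Call $P$ *monotone* if it is closed under changing ones to zeros, or closed under changing zeros to ones. Multiple knapsack and set covering problems have monotone feasible sets.

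**Corollary 4.1.** Let $P$ be monotone, and let $S_{m,l,k}$ be a blade-maximal hyperstar satisfying (H). If $k_i\ge\lceil (m-l)/2\rceil+k-1$ for every $i\in L$, then the inequality of Corollary 3.3(b) defines a facet of $P^{BIP}$.

**Proof.** After complementing all variables if necessary, assume that $P$ is closed under changing ones to zeros. Here $T=L$, so the proof of Theorem 3.2 gives $W=\mathbb R^S$.

Since $k\ge l+2$, any two vertices of $S$ share an edge, so $S$ involves $m$ distinct variables. Let $J$ index the other $n-m$ variables. Extend $z$ by the coordinates $x_j$, $j\in J$, and let $W'$ be the span of the extended images of the tight points.

No $j\in J$ can be added as a blade, so some point of $P$ has vertex $j$, the hub and $k-l-1$ blades active. This point is tight, and it remains feasible and tight when $x_j$ is changed to 0. Hence $e_j\in W'$ for all $j\in J$. Deleting the coordinates in $J$ maps $W'$ onto $W$, so $\dim W'=n$. Thus there are $n$ affinely independent tight points.

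It remains to find a point of $P$ that is not tight. Choose distinct blades $u,v$ in a minimal edge $d$ of the hyperstar. Vertex $v$ is unbarred. Otherwise, at a point where $v$ is the only inactive vertex of $d$, changing its variable to 0 would give a feasible point with all of $d$ active. Now take a point of $P$ where $u$ is the only inactive vertex of $d$, and change $x_v$ to 0. The result is feasible, and the left side of (1) equals $k-l-2$ there. Therefore $P^{BIP}$ has dimension $n$ and the face has dimension $n-1$. ∎

## 5. CONCLUSION AND FUTURE RESEARCH

Under hypothesis (H), both dimension bounds for hyperstar inequalities rest on identity (2), applied to each minimal edge separately. The argument covers all admissible hub weights and does not require an induced hyperstar.

The condition $w_i+w_j\ge m-k+1$ allows for every blade to be active once two hub vertices are inactive. Better information about such points could permit smaller weights. It would be useful to identify classes of integer programs for which this information, along with the numbers $k_i$, can be computed efficiently.
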